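# Fallible Models Are Easier to Order: The Exact Hardness of Deploying Computational Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

An arbitrageur who has divided an inference budget among AI models must still decide in which order to spend it. Okati, Olmedo and Hardt (2026) prove that this problem is NP-hard and adopt a greedy rule. Their reduction, like the classical barrier of 4 for min-sum set cover, uses models that succeed with certainty. We ask how much hardness remains when no attempt succeeds on any query with probability above $p$. We show that the approximation threshold is exactly
$$\gamma(p)=\frac{4}{\left(1+\sqrt{1-p}\right)^2}.$$
A deterministic polynomial-time algorithm attains $\gamma(p)+\varepsilon$ for arbitrary prices, and attaining $\gamma(p)-\varepsilon$ is NP-hard. The threshold is below 4 for every $p<1$ and tends to 1 as $p\to0$, whereas the greedy rule stays bounded away from optimal. For equal prices, we also determine the threshold for every moment of the spend. Our results show that diminishing returns make deployment tractable only when inference can be bought in small, interleaved installments.

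## 1 Introduction

Computational arbitrage buys inference from several providers and resells the first acceptable answer (Olmedo et al., 2026). Its cost depends on which attempts are funded and on the order in which they are made. Okati et al. (2026) show that a diminishing-returns condition makes the first decision a concave program. For the second, they prove NP-hardness and use a greedy rule modeled on min-sum set cover.

At first sight little more can be said. Greedy is a 4-approximation for a broad class of such ordering problems (Streeter and Golovin, 2008), and improving on 4 is NP-hard (Feige et al., 2004). In the hard instances, however, a model either always solves a query or never does. Repeated sampling is worthwhile only when this is false. Moreover, if calls time out independently 10% of the time, then no attempt succeeds with probability above $0.9$, however strong the model. Does the barrier survive such unreliability?

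In this work, we determine exactly how much of it survives (Table 1).

| Cap $p$ on one-shot success | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|---|---|
| Threshold $\gamma(p)$ | 1.053 | 1.149 | 1.373 | 1.778 | 2.309 | 3.306 | 4 |

*Table 1: **A little unreliability removes much of the hardness.** To our knowledge, the best previous guarantee in every column was 4.*

Our contributions are as follows:

- **An optimal deployment algorithm.** We give a $(\gamma(p)+\varepsilon)$-approximation for arbitrary prices and arbitrary success probabilities in $[0,p]$. It solves one convex program and rounds the solution (Theorem 1).
- **Matching hardness.** Improving on $\gamma(p)$ is NP-hard for every $p$ (Theorem 2). This holds even when the allocation is optimal and all models have diminishing returns (Corollary 1).
- **Risk-averse deployment.** For equal prices, we find the exact threshold for every $L_m$ norm of the spend (Theorem 3). Unlike the known thresholds for $p=1$, these stay bounded as $m$ grows.

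## 2 The optimal deployment algorithm

An allocation consists of $n$ *attempts*, several of which may call the same model. Attempt $a$ has price $w_a>0$ and solves query $x$ with probability $u_a(x)$. Queries follow a distribution $D$ with finite support, and outcomes are independent given the query. All data are rational and listed in the input. The market is *$p$-bounded* if $u_a(x)\le p$ for all $a$ and $x$. Throughout, $0<p<1$, and we write
$$q=1-p,\qquad \ell=\frac{\ln(1/q)}{p},\qquad W=\sum_a w_a .$$

The probability that a set $A$ of attempts fails is $f(A)=\mathbb E_x\prod_{a\in A}(1-u_a(x))$. Let $f_\infty=f([n])$. Under an order $\pi$, the *spend* $S^\pi$ is the total price of the attempts up to and including the first success, or $W$ if there is none. The arbitrageur minimizes
$$R(\pi)=\mathbb E\,S^\pi=\sum_{j=1}^n w_{\pi(j)}\,f(\{\pi(1),\dots,\pi(j-1)\}).$$

**Theorem 1.** *There is a deterministic algorithm that, given a $p$-bounded market and $\varepsilon>0$, returns an order $\pi$ with $R(\pi)\le(\gamma(p)+\varepsilon)\min_{\pi^*}R(\pi^*)$. Its running time is polynomial in the input size and $1/\varepsilon$.*

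Proofs are in Appendix B. The algorithm rests on a change of variables. Define
$$g(y)=\frac{1-q^y}{p}\quad(0\le y\le1),\qquad F(h)=\mathbb E_x\prod_a\bigl(1-u_a(x)g(h_a)\bigr)\quad(h\in[0,1]^n).$$
Thus $F(h)$ is the failure probability when each attempt $a$ is made independently with probability $g(h_a)$. Note that $g(0)=0$, $g(1)=1$ and $g'(y)=\ell q^y$.

Given $x$, form a random set $B$ by including each attempt $a$ independently with probability $u_a(x)/p$. We may then regard attempts in $B$ as succeeding independently with probability $p$, and all others as failing. Writing $h(B)=\sum_{a\in B}h_a$, we obtain
$$f(A)=\mathbb E\,q^{|A\cap B|},\qquad F(h)=\mathbb E\,q^{h(B)}.\tag{1}$$
In particular, $F$ is convex and non-increasing.

Fix a rational $\delta\in(0,1]$. Set $s_0=0$, $s_1=\delta q\,w_{\min}$ and $s_{j+1}=(1+\delta)s_j$ for $j\ge1$. Let $J$ be the first index with $s_J\ge W$. A *plan* is a sequence of vectors
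$$\mathbf 0=h^0\le h^1\le\dots\le h^J=\mathbf 1,\qquad w\cdot h^j\le s_j\ \text{ for all } j.$$
For a non-decreasing function $\psi$, the cost of a plan is the convex function
$$\Phi_\psi(h)=\sum_{j=1}^J\bigl(\psi(s_j)-\psi(s_{j-1})\bigr)\bigl(F(h^{j-1})-f_\infty\bigr).$$

> **Algorithm 1: Ordering the attempts**
>
> 1. Find a plan $h$ minimizing $\Phi_\psi$, where $\psi(s)=\ell s$.
> 2. Independently for each attempt $a$, draw a label $\theta_a\in[J]$ with $\Pr(\theta_a\le j)=g(h^j_a)$.
> 3. Return the attempts in order of label, breaking ties by index.

The analysis smooths an optimal order into a plan by spreading each attempt over a window of times whose endpoints have ratio $1/\sqrt q$. Meeting the budget constraints stretches time by a factor $2/(1+\sqrt q)$. Waiting within the window costs the same factor again, and the product is $\gamma(p)$.

**Greedy does not attain the threshold.** Since $\gamma(p)=1+p/2+O(p^2)$, Algorithm 1 is nearly optimal when attempts rarely succeed. In Example 1, the greedy rule overspends by more than 8% however small $p$ is.

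## 3 Hardness of deployment

Both factors in the analysis are unavoidable.

**Theorem 2.** *For every rational $p\in(0,1)$ and every $\varepsilon>0$, approximating $\min_\pi R(\pi)$ within $\gamma(p)-\varepsilon$ is NP-hard. This holds with unit prices and all success probabilities in $\{0,p\}$.*

Okati et al. describe model $i$ by its success probability $u_i(x;c)$ at budget $c$. Their diminishing-returns assumption requires $\alpha_i(x,c)=-\ln(1-u_i(x;c))$ to be non-decreasing and concave in $c$. They order whole models and prorate the bill: model $i$, once reached, costs $\int_0^{c_i}(1-u_i(x;t))\,dt$. This objective has the same threshold when budgets are equal.

**Corollary 1.** *Fix a rational $p\in(0,1)$ and $\varepsilon>0$. Suppose every model has budget 1 and a non-decreasing curve with $u_i(x;1)\le p$. The minimum expected prorated spend can be approximated within $\gamma(p)+\varepsilon$ in polynomial time. Approximating it within $\gamma(p)-\varepsilon$ is NP-hard, even if all curves have diminishing returns and the allocation is optimal for its total budget.*

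**Diminishing returns help once models can be interleaved.** Letting $p\to1$ in Corollary 1 shows that diminishing returns alone leave the barrier of 4 intact. Suppose instead that a run can be paused and resumed, and that budget $c_i$ is paid in equal installments of price $w_i$.

**Corollary 2.** *Assume diminishing returns and $u_i(x;0)=0$, and let $p=\max_{i,x}u_i(x;w_i)<1$. The best interleaving of the installments can be approximated within $\gamma(p)+\varepsilon$, in time polynomial in the input size, the number of installments and $1/\varepsilon$.*

The difficulty of deployment is therefore governed by how much success probability the smallest purchase buys. Interleaving also matters for cost itself: the best order of whole models can be arbitrarily more expensive (Example 2).

## 4 Risk-averse deployment

An arbitrageur may care about large bills as well as the average bill. For $m\ge1$, consider minimizing $\|S^\pi\|_m=(\mathbb E[(S^\pi)^m])^{1/m}$, and define
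$$\beta_m=\frac{(m+1)\bigl(1-q^{1/(m+1)}\bigr)}{p},\qquad \gamma_m(p)=\beta_m^{\,1+1/m}.$$
Then $\gamma_1=\gamma$. Also $\beta_m\ge1$, because $1-y^{m+1}\le(m+1)(1-y)$ on $[0,1]$.

**Theorem 3.** *Fix rationals $p\in(0,1)$, $m\ge1$ and $\varepsilon>0$. In $p$-bounded markets with unit prices:*

*(a) $\min_\pi\|S^\pi\|_m$ has a deterministic polynomial-time $(\gamma_m(p)+\varepsilon)$-approximation.*

*(b) A $(\gamma_m(p)-\varepsilon)$-approximation is NP-hard, even with all success probabilities in $\{0,p\}$.*

**Unreliability bounds the computational price of risk aversion.** As $p\to1$, we recover the threshold $(m+1)^{1+1/m}$ of Bansal et al. (2021), which is unbounded in $m$. For fixed $p<1$, by contrast, $\gamma_m(p)\to\ell$ as $m\to\infty$. At $p=1/2$, this limit is about $1.386$.

## 5 Further related work

**Min-sum set cover.** Feige et al. (2004) established the threshold 4 for deterministic coverage. Our reduction builds on their gap problem and their idea of combining copies of it at many scales. We additionally link the scales through geometric chains, which give each query repeated chances. Bansal et al. (2021) introduced rounding with a harmonic kernel. Our smoothing is a truncated form of that kernel, used only in the analysis, combined with the random $\alpha$-points of scheduling theory. Sheng et al. (2027) recently obtained the factor 4 for general covering requirements, again with deterministic coverage.

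**Probabilistic trials and search.** Cohen et al. (2003) give a constant-factor approximation for sequences of probabilistic trials, and Streeter and Golovin (2008) obtain 4 for submodular schedules. Neither guarantee improves with $p$. The convexity of search with infinitely divisible effort is classical (Stone, 1975). Our results measure exactly what indivisibility costs in approximability.

**Concave coverage.** Barman et al. (2021) prove the tight ratio $(1-e^{-p})/p$ for choosing a fixed number of unreliable sets to maximize coverage. This is the closest result we know that depends on $p$. It concerns a single budget, while an order must control the failure probability at all budgets together. Making a coverage objective convex through exponential rounding probabilities goes back to Dughmi et al. (2011).

## 6 Conclusion

The approximability of deployment is an explicit function of one-shot reliability, and it passes continuously from 4 to 1. Our results are worst-case guarantees, and we have not evaluated the algorithm on benchmarks. They assume that prices do not depend on the query and that the cap $p$ holds for every attempt and query. We leave open the thresholds for higher moments and for prorated billing when prices are unequal.

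## References

- N. Bansal, J. Batra, M. Farhadi and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. *SODA*, 2021. arXiv:2007.09172.
- S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021. arXiv:2010.00970.
- E. Cohen, A. Fiat and H. Kaplan. Efficient sequences of trials. *SODA*, 2003.
- S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*, 2011.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 1998.
- U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- N. Okati, R. Olmedo and M. Hardt. Circumventing the computational hardness of computational arbitrage. arXiv, 2026.
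- R. Olmedo et al. Computational arbitrage in AI model markets. 2026.
- X. Sheng, C. Xu and R. Zhang. A tight 4-approximation for generalized min-sum set cover via bidirectional kernel rounding. arXiv:2612.46663, 2027.
- L. D. Stone. *Theory of Optimal Search*. Academic Press, 1975.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

## Appendix A: Additional examples

Both examples have two queries and two models, each funded with $k$ attempts of unit price.

**Example 1 (Greedy stays suboptimal as $p\to0$).** The queries have probabilities $3/4$ and $1/4$. Model 1 solves them with probabilities $(p,0)$, and model 2 with probabilities $(3p/4,\,p/12)$. Greedy repeatedly picks the attempt that solves the most unsolved mass.

It uses model 1 until the ratio of the two unsolved masses falls from $3$ to $1/3$. Model 2 lowers this ratio further, so greedy then stays with model 2. Letting $k\to\infty$ and then $p\to0$,
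$$pR(\text{greedy})\to\Bigl(\tfrac34-\tfrac1{12}\Bigr)+\tfrac14\ln9+\tfrac1{12}\cdot\tfrac43+\tfrac14\cdot12>4.32.$$
Starting with model 2 gives $pR\to\frac34\cdot\frac43+\frac14\cdot12=4$.

**Example 2 (Interleaving saves an unbounded factor).** The queries are equally likely. Model $i$ solves query $i$ with probability $p$ and never solves the other. Exhausting either model first costs at least $k/2$ in expectation. Alternating costs at most $2/p$, for every $k$.

## Appendix B: Proofs

We write $\beta=\beta_m$ and $r=q^{-1/(m+1)}$, and use the identities
$$\beta=\frac{(m+1)(1-1/r)}{p},\qquad \int_0^1r^{-v}\,dv=\frac{\beta}{\ell}.\tag{2}$$
The series $\ell=1+p/2+p^2/3+\cdots$ gives $\ell-1\le p/(2q)$ and $\ell\le1/q$. In particular, $\ell s_1\le\delta w_{\min}$. For an event $E$, the notation $\mathbb E[Z;E]$ means $\mathbb E[Z\mathbf 1_E]$.

### B.1 Smoothing an order into a plan

Fix an order $\pi$. Let $W_a$ be the total price of the attempts up to and including $a$. Draw $\xi$ uniformly from $(0,1)$ and set $t_a=W_a-\xi w_a$. If $a^*$ is the first successful attempt in $\pi$, let $X=t_{a^*}$. If there is no success, let $X=\infty$.

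**Lemma 1.** *For every $m\ge1$, there are a plan $h$ and a random variable $Y\ge1$, independent of $X$ and with $\mathbb EY^m=\beta$, such that every non-decreasing $\psi$ satisfies*
$$\Phi_\psi(h)\le\mathbb E\Bigl[\psi\bigl(s_1+(1+\delta)\beta XY/\ell\bigr)-\psi(0);\ X<\infty\Bigr].$$

*Proof.* For $s\ge0$, let $h_a^\xi(s)$ be the length of $\{v\in[0,1]:t_ar^v\le\ell s/\beta\}$, and put $h(s)=\mathbb E_\xi h^\xi(s)$. This path is non-decreasing and starts at $\mathbf 0$. Since $\sum_aw_a\Pr(t_a\le t)=\min\{t,W\}$, equation (2) gives
$$w\cdot h(s)\le\int_0^1\frac{\ell s}{\beta}\,r^{-v}\,dv=s.$$
Hence $h^j=h(s_j)$ for $j<J$, together with $h^J=\mathbf 1$, is a plan.

Draw independent variables $V_a$ with $\Pr(V_a>v)=q^v$. Declare $a$ successful if $a\in B$ and $V_a\le1$; this reproduces the market. Given $\xi$, the probability that $V_a\le1$ and $t_ar^{V_a}\le\ell s/\beta$ is $1-q^{h_a^\xi(s)}$. Therefore, given $B$ and $\xi$, the quantity
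$$q^{\sum_{a\in B}h_a^\xi(s)}-q^{|B|}$$
is the probability that some attempt succeeds and that every successful attempt has $t_ar^{V_a}>\ell s/\beta$.

Put $Y=r^{V_{a^*}}$. Conditional on $B$, $\xi$ and any nonempty set of successes, $V_{a^*}$ has density $\ell q^v$ on $[0,1]$. If there is no success, draw $Y$ from the same law. Then $Y$ is independent of $X$, and
$$\mathbb EY^m=\ell\int_0^1q^vr^{mv}\,dv=\ell\int_0^1r^{-v}\,dv=\beta.$$
Let $T=\beta XY/\ell$. By convexity and (1),
$$F(h(s))-f_\infty\le\mathbb E_\xi F(h^\xi(s))-f_\infty\le\Pr(s<T<\infty).$$
Substitute this into $\Phi_\psi$. For finite $T$, the increments of $\psi$ with $s_{j-1}<T$ telescope, and the last of them has $s_j\le s_1+(1+\delta)T$. ∎

### B.2 Proof of Theorem 1

**Lemma 2.** *Let $\psi(s)=\ell s$. For every plan $h$, the order $\pi_\theta$ produced by steps 2 and 3 of Algorithm 1 satisfies*
$$\mathbb E_\theta R(\pi_\theta)\le Wf_\infty+(\ell-1)\,\mathbb E\bigl[q^{|B|}w(B)\bigr]+\Phi_\psi(h).$$

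*Proof.* Since $f$ is non-increasing, $R(\pi_\theta)\le\sum_aw_af(\{b:\theta_b<\theta_a\})$. Apply (1) and fix $B$. Because $1-pg(y)=q^y$, the expectation of this bound over the labels is
$$\sum_{a,j}w_a\bigl(g(h_a^j)-g(h_a^{j-1})\bigr)\,q^{h^{j-1}(B\setminus\{a\})}.\tag{3}$$
Define
$$d_a^j=\begin{cases}\ell\,(h_a^j-h_a^{j-1}),&a\in B,\\ g(h_a^j)-g(h_a^{j-1}),&a\notin B.\end{cases}$$
Concavity of $g$ gives $g(h_a^j)-g(h_a^{j-1})\le\ell q^{h_a^{j-1}}(h_a^j-h_a^{j-1})$. Hence each summand of (3) is at most $w_ad_a^j\,q^{h^{j-1}(B)}$, and $d_a^j\le\ell(h_a^j-h_a^{j-1})$ for every $a$. Moreover, $\sum_jd_a^j$ equals $\ell$ for $a\in B$ and 1 otherwise.

The numbers $\mu_j=q^{h^{j-1}(B)}-q^{|B|}$ are nonnegative and non-increasing in $j$. Thus (3) is at most
$$q^{|B|}\bigl(W+(\ell-1)w(B)\bigr)+\ell\sum_j\mu_j\;w\cdot(h^j-h^{j-1}).$$
Summation by parts and $w\cdot h^j\le s_j$ bound the last sum by $\sum_j\mu_j(s_j-s_{j-1})$. Averaging over $B$ proves the lemma. ∎

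*The ratio.* Let $\pi^*$ be optimal, with $R^*=R(\pi^*)\ge w_{\min}$. Let $\omega=\mathbb E[w_{a^*};X<\infty]$ under $\pi^*$. Then
$$\mathbb E[X;X<\infty]=R^*-Wf_\infty-\omega/2.$$
Given $B$, each $a\in B$ is the first success with probability at least $pq^{|B|-1}$. Therefore
$$\frac\omega2\ge\frac{p}{2q}\,\mathbb E\bigl[q^{|B|}w(B)\bigr]\ge(\ell-1)\,\mathbb E\bigl[q^{|B|}w(B)\bigr].$$
Lemma 1 with $m=1$ gives
$$\min_h\Phi_\psi(h)\le\delta w_{\min}+(1+\delta)\beta_1^2\,\mathbb E[X;X<\infty],$$
and $\beta_1^2=\gamma(p)\in[1,4]$. For a plan within $\delta w_{\min}$ of the minimum, Lemma 2 now yields
$$\begin{aligned}\mathbb E_\theta R(\pi_\theta)&\le\Bigl(Wf_\infty+\frac\omega2\Bigr)+(1+\delta)\gamma(p)\Bigl(R^*-Wf_\infty-\frac\omega2\Bigr)+2\delta w_{\min}\\&\le(\gamma(p)+6\delta)R^*.\end{aligned}$$

*Running time.* We have $J=O\bigl(1+\delta^{-1}\log(W/s_1)\bigr)$. Plans form an explicit rational polytope. The function $\Phi_\psi$ is convex, and the product formula for $F$ gives its value and gradient to any precision in polynomial time. The ellipsoid method (Grötschel et al., 1988) therefore finds a plan of the required accuracy.

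*Derandomization.* Replace the law of each label by a rational law within total variation distance $\delta w_{\min}/(nW)$. This adds at most $\delta R^*$ to the expectation. Let $e_b(a,j)$ be the probability that $b$ precedes $a$ when $\theta_a=j$. For any independent labels,
$$\mathbb E_\theta R(\pi_\theta)=\sum_{a,j}w_a\Pr(\theta_a=j)\;\mathbb E_x\prod_{b\ne a}\bigl(1-u_b(x)e_b(a,j)\bigr).$$
We can thus fix the labels one at a time without increasing the conditional expectation. Taking $\delta=\min\{1,\varepsilon/7\}$ completes the proof. ∎

### B.3 Proof of Theorem 3(a)

Let $K\ge1$ be a constant depending on $p,m,\delta$, chosen below. If $n\le K$, use enumeration. Otherwise try every ordered prefix of $K$ attempts, complete it as described next, and return the best resulting order.

Conditioning on the failure of a prefix reweights $D$ and leaves a $p$-bounded market with $n'=n-K$ attempts. Queries solved within the prefix are unaffected by the remaining order. It therefore suffices to approximate $\min_\pi\|K+S^\pi\|_m$ in this residual market, to which all notation now refers. Let $\pi^*$ attain this minimum.

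Run Algorithm 1 with $\psi(s)=(K+\ell s)^m$, minimizing to additive accuracy $\delta$. Draw the outcomes of all attempts in advance. Let $\Theta$ be the smallest label of a successful attempt, or $\infty$ if there is none. Define $G=K+\ell s_\Theta$ if $\Theta<\infty$, and $G=K+n'$ otherwise. Since $\Pr(j\le\Theta<\infty)=F(h^{j-1})-f_\infty$,
$$\mathbb EG^m=f_\infty(K+n')^m+(1-f_\infty)K^m+\Phi_\psi(h).$$
Apply Lemma 1 to $\pi^*$. As $\ell s_1\le\delta K$ and $\beta Y\ge1$,
$$K+\ell s_1+(1+\delta)\beta XY\le(1+\delta)\beta Y(K+X).$$
Using independence, $\mathbb EY^m=\beta$, and $X\le S^{\pi^*}$ on success, we get
$$\mathbb EG^m\le\delta+(1+\delta)^m\beta^{m+1}\,\mathbb E\bigl(K+S^{\pi^*}\bigr)^m.\tag{4}$$

It remains to compare the spend with $G$. Let $N_j$ count the labels that are at most $j$. It is a sum of independent indicators with mean at most $\ell s_j$, since $g(y)\le\ell y$. Put
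$$Z=\max_j\bigl(N_j-(1+\delta)\ell s_j\bigr)_+,$$
and choose $\lambda>0$ with $e^\lambda-1\le(1+\delta/2)\lambda$. The bound $\mathbb Ee^{\lambda N_j}\le\exp((e^\lambda-1)\ell s_j)$ gives
$$\mathbb Ee^{\lambda Z}\le1+\sum_{j\ge1}e^{-\lambda\delta\ell s_j/2}.$$
Here $s_j=\delta q(1+\delta)^{j-1}$, so the right side is finite and depends only on $p$ and $\delta$. We may therefore choose $K$, independently of the market, so that $\|Z\|_m\le\delta K$.

On success, $S^{\pi_\theta}\le N_\Theta$. Hence $K+S^{\pi_\theta}\le(1+\delta)G+Z$ in all cases. Since $G\ge K$, Minkowski's inequality gives
$$\|K+S^{\pi_\theta}\|_m\le(1+2\delta)\|G\|_m,$$
where the norms include the randomness of the labels. Together with (4), this gives a ratio tending to $\beta^{1+1/m}$ as $\delta\to0$.

For derandomization, condition on $x$ and $\theta_a=j$. The probability that $a$ is the first success and has exactly $i$ predecessors is the coefficient of $y^i$ in
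$$u_a(x)\prod_{b\ne a}\bigl(1-e_b(a,j)+e_b(a,j)(1-u_b(x))\,y\bigr).$$
The conditional $m$th moments can therefore be computed to any precision in polynomial time, and the labels can be fixed as in B.2. ∎

### B.4 Proof of Theorems 2 and 3(b)

Theorem 2 is the case $m=1$ of Theorem 3(b). We use the following result of Feige (1998) and Feige et al. (2004). It is stated for hypergraphs as Theorem 36 in the arXiv version of Bansal et al. (2021).

**Gap coverage.** *Fix $c_0,\eta>0$. Given a family $\mathcal C$ of $N$ subsets of a finite set $\Omega$ and an integer $k$, it is NP-hard to distinguish the following cases.*

- *Yes: at most $k$ sets cover $\Omega$.*
- *No: for every $z\le c_0k$, any $z$ sets cover at most a fraction $1-(1-1/k)^z+\eta$ of $\Omega$.*

We may assume $1/\eta\le k\le N$, since otherwise the Yes case can be tested directly. Take $c_0=\ln(1/\eta)$. The No condition then holds for all $z$, because it is vacuous for $z>c_0k$.

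In the No case, take any $z$ sets and retain each independently with probability $p$. A uniform element of $\Omega$ is missed by all retained sets with probability at least
$$\mathbb E\,(1-1/k)^{\mathrm{Bin}(z,p)}-\eta=(1-p/k)^z-\eta\ge e^{-pz/k}-2\eta.\tag{5}$$
The last step uses $e^{-yz}-(1-y)^z\le ze^{-y(z-1)}y^2/2\le y$ for $y\in[0,1]$.

**The market.** Let $M$ be a large constant integer, $\eta=M^{-m-1}$ and $\sigma_0=\max\{1,1/(r-1)\}$. Constants in $O(\cdot)$ depend only on $p$ and $m$.

Draw a scale $\sigma\ge\sigma_0$ with $\Pr(\sigma>s)=(\sigma_0/s)^m$ for $s\ge\sigma_0$, and form its *chain*
$$I=\{\lceil\sigma r^j\rceil:j\ge0\}\cap[M].$$
The ceilings are distinct because $\sigma(r-1)\ge1$. A query consists of $I$, uniform elements $x_1,\dots,x_M\in\Omega$, and a uniform $x_0\in[Mk]$, all independent. There are two kinds of attempts, each of unit price.

- *Block $i\in[M]$* has one attempt for each $C\in\mathcal C$. It succeeds with probability $p$ if $i\in I$ and $x_i\in C$, and otherwise fails.
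- Each of $\Lambda$ *cleanup rounds* has one attempt for each $\nu\in[Mk]$. It succeeds with probability $p$ if $x_0=\nu$, and otherwise fails.

Here $\Lambda=O(1+\log N)$ is the least positive integer with $q^\Lambda(N+\Lambda)^m\le1$. The number of attempts satisfies $Mk\le n\le Mk(N+\Lambda)$. The market has polynomial size because $M$ is constant.

The law of $I$ does not depend on the coverage instance. Replacing it by a rational law within a factor $1\pm1/M$ changes each moment by at most that factor, so we analyze the exact law.

**The Yes case.** Use the cover in block 1, then the cover in block 2, and so on. Follow with the cleanup rounds, and then all remaining attempts. Write $S$ for the spend.

For $t\in[M]$, the first $t$ covers use at most $tk$ attempts and give the query at least $|I\cap[t]|$ chances. Let $\Gamma$ be independent of $\sigma$, with $\Pr(\Gamma=j)=pq^j$ for $j\ge0$. The probability that these covers fail is at most
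$$\mathbb E\,q^{|I\cap[t]|}=\Pr(\sigma r^\Gamma>t)\le\Bigl(\frac{\sigma_0}{t}\Bigr)^m\sum_{j\ge0}pq^jr^{jm}=\frac{(m+1)\sigma_0^m}{\beta\,t^m},\tag{6}$$
where the last equality uses $qr^m=1/r$ and (2).

In particular, all $M$ covers fail with probability $O(M^{-m})$. Conditional on this, each cleanup round succeeds with probability $p$, so the expectation of $(S/k)^m$ is at most
$$M^m\Bigl(\sum_{j\ge1}q^{j-1}(j+1)^m+q^\Lambda(N+\Lambda)^m\Bigr)=O(M^m).$$
This event contributes $O(1)$ to $\mathbb E(S/k)^m$. Using (6) for the rest,
$$\begin{aligned}\mathbb E(S/k)^m&\le O(1)+\sum_{t=1}^{M-1}\bigl((t+1)^m-t^m\bigr)\Pr(S>tk)\\&\le\frac{m(m+1)\sigma_0^m}{\beta}\ln M+O(1).\end{aligned}\tag{7}$$

**The No case.** Fix any order and an integer $t$ with $\beta\sigma_0\le t\le M$. Suppose that $kz_i$ of the first $tk$ attempts come from block $i$, so that $\sum_iz_i\le t$. Put $z(s)=z_{\lceil s\rceil}$ on $(0,M]$ and $z(s)=0$ beyond. Define
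$$H(\sigma)=p\sum_{j\ge0}z(\sigma r^j).$$
For $\sigma\ge\sigma_0$, this equals $p\sum_{i\in I}z_i$.

Given $\sigma$, the blocks fail independently. By (5), the block attempts among the first $tk$ all fail with probability at least $e^{-H(\sigma)}-2\eta M$. Independently, the cleanup attempts among them all fail with probability at least $1-t/M$. Hence
$$\Pr(S\ge tk)\ge\Bigl(1-\frac tM\Bigr)\bigl(\mathbb Ee^{-H(\sigma)}-2M^{-m}\bigr).\tag{8}$$

Set $\tau=t/\beta\ge\sigma_0$. By (2),
$$\int_0^\infty H(\sigma)\,d\sigma\le pt\sum_{j\ge0}r^{-j}=(m+1)\tau.$$
We use the tangent inequality $e^{-H}\ge\vartheta\,(1+\ln(1/\vartheta)-H)$ with $\vartheta=\min\{1,(\sigma/\tau)^{m+1}\}$. The density of $\sigma$ is $m\sigma_0^m\sigma^{-m-1}$, and $\sigma^{-m-1}\vartheta\le\tau^{-m-1}$. Therefore
$$\begin{aligned}\frac{\mathbb Ee^{-H(\sigma)}}{m\sigma_0^m}&\ge\tau^{-m-1}\int_{\sigma_0}^\tau\Bigl(1+(m+1)\ln\frac\tau\sigma\Bigr)d\sigma+\int_\tau^\infty\sigma^{-m-1}\,d\sigma-(m+1)\tau^{-m}\\&=\Bigl((m+2)+\frac1m-(m+1)\Bigr)\tau^{-m}-O\bigl(t^{-m-1}\ln2t\bigr).\end{aligned}$$
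The coefficient is $(m+1)/m$. Substituting into (8),
$$\Pr(S\ge tk)\ge\frac{(m+1)\sigma_0^m\beta^m}{t^m}-O\Bigl(\frac{\ln2t}{t^{m+1}}+\frac{1}{Mt^{m-1}}+\frac1{M^m}\Bigr).$$
Multiply by $t^m-(t-1)^m=mt^{m-1}+O(t^{m-2})$ and sum over $\beta\sigma_0\le t\le M$. Each error term sums to $O(1)$, so
$$\mathbb E(S/k)^m\ge m(m+1)\sigma_0^m\,\beta^m\ln M-O(1).\tag{9}$$

The ratio of (9) to (7) tends to $\beta^{m+1}$ as $M\to\infty$. Taking $m$th roots gives a gap arbitrarily close to $\gamma_m(p)$. ∎

### B.5 Proofs of the corollaries

*Proof of Corollary 1.* Treat each model as one attempt of unit price. The prorated spend $\widetilde S$ differs from $S$ only on the successful attempt, so it can be coupled with $S$ to satisfy $S-1\le\widetilde S\le S$.

For the algorithm, run the procedure of B.3 with $m=1$ and $K\ge1/\delta$, and select the candidate with the least expected prorated spend. Consider the prefix of an optimal order. Queries solved within it cost the same under every completion. For all other queries, $S\ge K$, so $\widetilde S\ge(1-\delta)S$. The ratio therefore grows by at most a factor $1/(1-\delta)$.

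For hardness, turn each attempt $a$ of B.4 into a model with
$$\alpha_a(x,c)=\min\{c,1\}\,\ln\frac1{1-u_a(x)}.$$
These curves are non-decreasing and concave. Giving every model budget 1 is optimal for total budget $n$, since all curves are then saturated. Prorating changes the expected spend by at most 1, which the $O(1)$ terms in (7) and (9) absorb. ∎

*Proof of Corollary 2.* Represent installment $j$ of model $i$ by an attempt with price $w_i$ and success probability
$$1-\exp\bigl(\alpha_i(x,(j-1)w_i)-\alpha_i(x,jw_i)\bigr).$$
The first $j$ of these attempts all fail with probability $1-u_i(x;jw_i)$, as required. By concavity, their success probabilities are non-increasing in $j$ for every $x$, so the market is $p$-bounded.

Every interleaving is an order of these attempts with the same expected spend. Conversely, given any order, rearrange the attempts of each model into their natural sequence within the positions they occupy. Every prefix keeps its price, and its failure probability does not increase. The two problems thus have the same optimum, and Theorem 1 applies. ∎
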